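# Sequential Certification of Polynomial Targets: The Price of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the information game of sequential certification can be trusted when the number of unknown means grows. The target is a polynomial of degree $d$ in $r$ interior Bernoulli means, each sampled at its own price. At risk $\delta=e^{-L}$ the game predicts an expected cost $L/D^*$, to which we add a rounding allowance. The worst ratio of attainable to predicted cost is $(1+r/L)^{1-1/d}$, up to constants and a factor $\log^2(e+r/L)$. The ratio tends to one when $r=o(L)$, and for $d\ge2$ it is bounded exactly when $r=O(L)$. The upper bound uses $d$ batches and is uniform in the coefficients, the prices, the precision and the order of cancellation. The lower bound applies to fully adaptive auditors. At fixed risk the optimal exponent is attained in polynomial time. When $L\asymp r$, polynomial time attains the predicted order for quadratic targets, but not for quartic targets unless the randomized exponential time hypothesis fails.

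## 1. Introduction

A simulation may depend on thousands of uncertain rules although each run consults only a few. Suppose the rules are independent Bernoulli tickets and a run consults at most $d$ of them. The probability of any terminal event is then a polynomial of degree at most $d$ in the ticket means. We ask what it costs to certify the value of such a polynomial from individually priced observations.

Skiredj, Skiredj and El Fallah Seghrouchni (2026) treat the product of centered means, seen through an unobserved gate. Their optimal cost is $(1+o(1))L/D^*$, where $L=\log(1/\delta)$ and $D^*$ is the value of a game over answers, allocations and alternatives. At product cancellation this formula survives a shrinking precision, under an iterated-logarithm condition. The number of tickets and their prices remain fixed, and efficient certification in general dimension is left open.

Dimension matters because the game is played at a known instance. An auditor must learn its allocation, and must be efficient at exponentially many instances at once. For a linear target this is harmless. For unrestricted identification problems it can multiply the cost by $r/L$ (Chen et al., 2017). We show that the degree determines the worst loss between these extremes, through the factor
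$$
(1+r/L)^{1-1/d}.
$$

Three results establish this law and its computational status. First, a pilot that descends through the Taylor orders learns a sufficient design in boundedly many batches. It needs no condition linking precision to confidence, and it leads to the exact constant when $r=o(L)$. Second, a mixture of signed parities forces the displayed loss on every adaptive auditor, up to a squared logarithm. Third, polynomial time suffices for the optimal exponent at fixed risk, whereas a statistical–computational gap opens at high confidence.

**Guide to the paper.** Section 2 states the main result, Theorem 2.2. Sections 3–4 prove its upper bound, Section 5 its exact constant, and Section 6 its lower bound. Section 7 concerns computation. Appendix A restores the unobserved gate. Section 6 can be read directly after Section 2.

**Closest prior work.** The information benchmark goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Degenne and Koolen (2019) and Poiani et al. (2026a) allow several or infinitely many answers, and Degenne and Serré (2026) dispense with regularity assumptions. These results fix the instance as $\delta\downarrow0$. The finite-confidence bounds of Poiani et al. (2026b) carry remainders depending on the instance and the dimension. For single-answer problems, Chen et al. (2017) bound the cost by the characteristic time multiplied by $O(L+r^3+r\log(1/\Delta))$, where $\Delta$ is a separation. They also show that the multiplier $L+r$ can be necessary. The finite-confidence theory of best-arm identification (Aronow et al., 2026) concerns a different target.

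Pilot allocation for products is classical; see Benkamra et al. (2015). Baharav et al. (2022) sample coordinates adaptively to estimate a smooth function. Their cost has a local gradient term and a global curvature term, and they prove a matching lower bound for linear targets. Koltchinskii and Li (2023) estimate smooth functionals in high dimension by Taylor expansion and sample splitting, without adaptive allocation. Our probes are a polynomial version of their estimator, and the scalar case of Lemma 3.2 parallels their Theorem 2.1.

The exponent $1-1/d$ also governs noiseless queries for $d$-fold Forrelation (Aaronson and Ambainis, 2018; Bansal and Sinha, 2021; Sherstov et al., 2021; Bravyi et al., 2021). That literature suggested our lower bound. Lemma 6.1 is a Fourier-growth estimate of the kind proved by Sherstov et al. Girish et al. (2021) used martingales for such estimates, including for noisy queries. What we claim as new is the comparison with the local information game at every confidence and precision, together with its sharpness.

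## 2. Experiment, benchmark, and the dimension law

### 2.1. Observable model and information game

Ticket $j\in\{1,\dots,r\}$ has price $c_j>0$ and returns independent signs with mean $\mu_j\in[-1,1]$. The target is $f(\mu)$, for a known real polynomial $f$ of degree at most $d$. An auditor selects tickets adaptively and may randomize. It stops after $\tau$ queries, at total cost $C_\tau$, and returns $\widehat f$. It is *honest* if
$$
\mathbb P_\mu(\tau<\infty,\ |\widehat f-f(\mu)|>\varepsilon)\le\delta\qquad\text{for all }\mu\in[-1,1]^r .
$$
We take $\varepsilon>0$ and $0<\delta\le1/4$, and put $L=\log(1/\delta)$ and $c_\Sigma=\sum_jc_j$. Efficiency is assessed on $\mathcal M=[-1+a_0,1-a_0]^r$, where $0<a_0\le1/2$. The letter $K$ denotes constants depending only on $d$ and $a_0$, and may change between occurrences.

With $\operatorname{kl}$ the Bernoulli relative entropy, write $I(x,y)=\operatorname{kl}(\frac{1+x}2,\frac{1+y}2)$. The Pinsker and chi-squared bounds give
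$$
\tfrac12(x-y)^2\le I(x,y)\le\frac{(x-y)^2}{1-y^2}.\tag{2.1}
$$
The bad set of an answer $a$ is $\mathcal B(a)=\{x\in(-1,1)^r:|f(x)-a|>\varepsilon\}$. For a probability vector $w$ of cost fractions, define
$$
\mathcal D(\mu,w,a)=\inf_{x\in\mathcal B(a)}\sum_j\frac{w_j}{c_j}I(\mu_j,x_j),\qquad
D^*(\mu)=\sup_{a,w}\mathcal D(\mu,w,a),\qquad
T(\mu)=\frac1{D^*(\mu)}+c_\Sigma .
$$
At interior points $D^*>0$, by continuity of $f$. If the oscillation of $f$ on the cube is at most $2\varepsilon$, then $D^*=\infty$ and no query is needed. Otherwise $D^*<\infty$, because one of two fixed interior points is bad for each answer. The allowance $c_\Sigma$ pays for integer counts and for the boundary of the cube. For a fixed nonconstant target it becomes negligible as $\varepsilon\downarrow0$.

**Proposition 2.1 (The game is always a lower bound).** *Every honest auditor satisfies $\mathbb E_\mu C_\tau\ge L/(10D^*(\mu))$ at every interior $\mu$.*

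*Proof.* Assume the expectation is finite, and let $a$ be a median of $\widehat f$ under $\mu$. For $x\in\mathcal B(a)$, one of the events $\{\tau<\infty,\widehat f\le a\}$ and $\{\tau<\infty,\widehat f\ge a\}$ is an error at $x$. Let $\tau_j$ count the queries to ticket $j$. Change of measure (Kaufmann et al., 2016, Lemma 1) gives
$$
\sum_j\mathbb E_\mu\tau_j\,I(\mu_j,x_j)\ge\operatorname{kl}(1/2,\delta)\ge L/10 .
$$
Take $w_j=c_j\mathbb E_\mu\tau_j/\mathbb E_\mu C_\tau$ and minimize over $x$. ∎

### 2.2. The price of dimension

Define
$$
\mathcal R_d(r,\delta)=\sup_{f,\,c,\,\varepsilon}\ \inf_{\text{honest auditors}}\ \sup_{\mu\in\mathcal M}\ \frac{\mathbb E_\mu C_\tau}{L\,T(\mu)} .
$$
A single auditor, which does not know $\mu$, is thus compared with the local benchmark at every instance.

**Theorem 2.2 (Dimension law).** *For all $d,r\ge1$ and $0<\delta\le1/4$,*
$$
\frac{(1+r/L)^{1-1/d}}{K\log^2(e+r/L)}\ \le\ \mathcal R_d(r,\delta)\ \le\ K\,(1+r/L)^{1-1/d}.
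$$
*For fixed $d$, moreover, $\mathcal R_d(r,\delta)\to1$ as $r/L\to0$. In particular, for fixed $d\ge2$ the ratio remains bounded if and only if $r=O(L)$.*

This combines Theorems 4.2, 5.1 and 6.3.

### 2.3. A worked example and the scope of the law

Take unit prices and a quadratic $f$ whose Hessian has operator norm at most one. Put $n_j=4\|\nabla f(\mu)\|_1|\partial_jf(\mu)|/\varepsilon^2+1/\varepsilon$. On the ellipsoid $\sum_jn_jh_j^2\le1$, the linear and quadratic parts of $f(\mu+h)-f(\mu)$ are each at most $\varepsilon/2$ in absolute value. Hence
$$
1/D^*\le8\|\nabla f(\mu)\|_1^2/\varepsilon^2+2r/\varepsilon .
$$
The second term dominates near cancellation. Section 4 shows that only this term needs the extra factor $\sqrt{1+r/L}$.

The upper bound of Theorem 2.2 holds for every target. The lower bound asserts that some target is this difficult, and particular targets can be much easier.

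## 3. Taylor forms and their unbiased probes

In Sections 3–5 we assume that $f$ has degree exactly $d\ge1$. This suffices because the claimed upper bounds increase with $d$.

Write $\bar x=(1,x)$, and let $\mathsf F$ be the symmetric $d$-linear form on $\mathbb R^{1+r}$ with $f(x)=\mathsf F[\bar x,\dots,\bar x]$. Identify a direction $h\in\mathbb R^r$ with $(0,h)$. Filling $d-k$ arguments of $\mathsf F$ with $\bar\mu$ leaves a symmetric $k$-linear form $A_k$ on $\mathbb R^r$, and
$$
f(\mu+h)=\sum_{k=0}^d\binom dkA_k[h,\dots,h].\tag{3.1}
$$
The bottom form $A_0=f(\mu)$ is the target. The top form $A_d$ does not depend on $\mu$.

A *design* is a vector $n\in(0,\infty)^r$, with cost $c\cdot n$. Put $\|h\|_n^2=\sum_jn_jh_j^2$, and let $\|A\|_n$ be the supremum of $|A[h_1,\dots,h_k]|$ over $\|h_i\|_n\le1$. For a moment order $p\ge2$, define
$$
N_{0,n}(z)=\frac{|z|}\varepsilon,\qquad
N_{k,n}(A)=\frac{\sqrt p\,(r+p)^{(k-1)/2}}{\varepsilon}\,\|A\|_n\quad(k\ge1).
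$$
These norms satisfy
$$
N_{k,n'}\le N_{k,n}\quad\text{if }n'\ge n\text{ coordinatewise},\qquad N_{k,\lambda n}=\lambda^{-k/2}N_{k,n}.\tag{3.2}
$$
The oracle design cost is
$$
Q(\mu)=\inf\{c\cdot n:\ N_{k,n}(A_k)\le1\text{ for }1\le k\le d\}.
$$

**Lemma 3.1 (The game controls every Taylor order).** *For $\mu\in\mathcal M$,*
$$
Q(\mu)\le K\,p^{1/d}(r+p)^{1-1/d}\,T(\mu).
$$

*Proof.* Since $D^*>1/T$, some pair $(a,w)$ has $\mathcal D(\mu,w,a)>1/T$. Set
$$
n_j^\circ=\frac{2Tw_j}{a_0c_j}+\frac4{a_0^2},\qquad\text{so that }c\cdot n^\circ\le KT .
$$
If $\|h\|_{n^\circ}\le1$, then $|h_j|\le a_0/2$, and (2.1) gives $\sum_j(w_j/c_j)I(\mu_j,\mu_j+h_j)\le1/T$. Thus $\mu+h\notin\mathcal B(a)$. This includes $h=0$, so $|f(\mu+h)-f(\mu)|\le2\varepsilon$ on the unit ball of $\|\cdot\|_{n^\circ}$.

A univariate polynomial of degree $d$ bounded by $2\varepsilon$ on $[-1,1]$ has coefficients at most $K\varepsilon$. Apply this along each line in (3.1), and then polarize, to obtain $\|A_k\|_{n^\circ}\le K\varepsilon$ for $1\le k\le d$. By (3.2), $\lambda n^\circ$ is feasible for $Q$ once $\lambda\ge Kp^{1/k}(r+p)^{1-1/k}$ for all such $k$. The strongest requirement is at $k=d$. ∎

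A *probe of order $k<d$* at design $n$ draws $d-k$ independent vectors $X^i$ of sample means. Each vector uses $\lceil n_j\rceil$ fresh observations of ticket $j$. The probe costs at most $d(c\cdot n+c_\Sigma)$ and returns
$$
\widehat A_k=\mathsf F[\bar X^1,\dots,\bar X^{d-k},\,\cdot\,].
$$

**Lemma 3.2 (Probe error involves only higher orders).** *There is $K_0\ge1$, depending only on $d$, such that for all $\mu\in[-1,1]^r$ and $0\le k<d$,*
$$
\big\|N_{k,n}(\widehat A_k-A_k)\big\|_{L^p}\le K_0\max_{i>k}N_{i,n}(A_i).
$$

*Proof.* With $\xi^i=X^i-\mu$, multilinearity gives
$$
\widehat A_k-A_k=\sum_{\emptyset\ne S\subseteq\{1,\dots,d-k\}}A_{k+|S|}\big[(\xi^i)_{i\in S},\,\cdot\,\big].\tag{3.3}
$$
The variables $\zeta_j=\sqrt{n_j}\,\xi^i_j$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{\lambda\zeta_j}\le e^{\lambda^2/2}$. Therefore $\mathbb Ee^{\|\zeta\|_2^2/4}\le2^{r/2}$. Integrating the resulting tails yields
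$$
\big\|\,\|\xi^i\|_n\big\|_{L^p}\le K\sqrt{r+p},\qquad
\|A[\xi^i]\|_{L^p}\le K\sqrt p\,\|A\|_n\quad\text{for linear forms }A.\tag{3.4}
$$
Consider one term of (3.3). If $k\ge1$, apply the first inequality to each of its independent noise vectors. If $k=0$, apply the second inequality to one vector, conditionally on the others, and the first inequality to the rest. In both cases the $N_{k,n}$-norm of the term is at most $K^{|S|}N_{k+|S|,n}(A_{k+|S|})$ in $L^p$. Sum over $S$. ∎

## 4. A descending pilot learns the design

A good design depends on the unknown forms $A_k$, and estimating those forms requires a good design. Lemma 3.2 breaks this circle. The known form $A_d$ determines a design adequate for estimating $A_{d-1}$. That estimate determines what must be added in order to estimate $A_{d-2}$, and so on.

**The descending pilot.** Fix $p\ge4d$ and $0<\kappa\le1$, and put $n^{(d+1)}=0$. For $k=d,d-1,\dots,1$:

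1. If $k=d$, set $\widehat A_d=A_d$. Otherwise obtain $\widehat A_k$ from a fresh probe at $n^{(k+1)}$.
2. Choose a design $\nu$ with $N_{k,\nu}(\widehat A_k)\le\kappa$ whose cost is at most twice the infimum under this constraint. If $\widehat A_k=0$, take $\nu=0$.
3. Set $n^{(k)}=n^{(k+1)}+\nu$.

The output is $\widehat n=n^{(1)}$. The infimum in step 2 is positive when $\widehat A_k\ne0$, so the choice is possible. There are only countably many data histories, so it is also measurable. On every path the pilot costs at most $d^2(c\cdot\widehat n+c_\Sigma)$.

**Proposition 4.1 (Accuracy and cost of the learned design).** *Put $K_1=(1+K_0)^d$. For every $\mu\in[-1,1]^r$,*
$$
\Big\|\max_{1\le k\le d}N_{k,\widehat n}(A_k)\Big\|_{L^p}\le K_1\kappa,\qquad
\|c\cdot\widehat n\|_{L^2}\le K\kappa^{-2}Q(\mu).
$$

*Proof.* **Accuracy.** Let $\omega_d=0$ and, for $k<d$, let $\omega_k=N_{k,n^{(k+1)}}(\widehat A_k-A_k)/\kappa$. Put $B_k=1+\sum_{i\ge k}\omega_i$. The designs only grow, so the triangle inequality and (3.2) give
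$$
N_{i,n^{(k)}}(A_i)\le\kappa(1+\omega_i)\le\kappa B_k\qquad(i\ge k).
$$
Lemma 3.2, applied conditionally on the earlier probes, gives $\|\omega_k\|_{L^p}\le K_0\|B_{k+1}\|_{L^p}$. Hence $\|B_k\|_{L^p}\le(1+K_0)\|B_{k+1}\|_{L^p}$, and $\|B_1\|_{L^p}\le K_1$. This proves the first assertion.

**Cost, including inaccurate probes.** Let $n^*$ be feasible for $Q$, and consider
$$
\nu'=4\kappa^{-2}n^*+(1+2\omega_k)^2n^{(k+1)} .
$$
By (3.2), the first summand ensures $N_{k,\nu'}(A_k)\le\kappa/2$. The second ensures $N_{k,\nu'}(\widehat A_k-A_k)\le\kappa/2$. Thus $\nu'$ is feasible in step 2. Since $1+2\omega_k\le2B_1$,
$$
c\cdot n^{(k)}\le8\kappa^{-2}Q+9B_1^2\,c\cdot n^{(k+1)} .
$$
Iteration gives $c\cdot\widehat n\le8d\kappa^{-2}Q\,(9B_1^2)^{d-1}$ on every path. The second assertion follows because $4(d-1)\le p$. ∎

**Theorem 4.2 (Certification in $d$ batches).** *There is an honest auditor using $d$ batches such that, for every $\mu\in\mathcal M$,*
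$$
\mathbb E_\mu C_\tau\le K\{Q(\mu)+c_\Sigma\}\le K(1+r/L)^{1-1/d}\,L\,T(\mu),
$$
*where $Q$ is evaluated at $p=\max\{L,4d\}$.*

*Proof.* Run the pilot with $\kappa=1/(eK_0K_1)$, and return a fresh probe of order zero at $\widehat n$. Lemma 3.2 and Proposition 4.1 give $\|\widehat A_0-f(\mu)\|_{L^p}\le\varepsilon/e$ on the whole cube. By Markov's inequality the error probability is at most $e^{-p}\le\delta$. The cost bounds follow from Proposition 4.1, Lemma 3.1 and $p\le KL$. ∎

The auditor never tests a sequence of candidate scales, which is why no iterated logarithm appears.

For the example of Section 2.3, adding separate designs for $A_1$ and $A_2$ gives
$$
\mathbb E_\mu C_\tau\le K\Big\{\frac{L\|\nabla f(\mu)\|_1^2}{\varepsilon^2}+\frac{r\sqrt{L(r+L)}}\varepsilon+r\Big\}.
$$
The curvature term of Baharav et al. (2022) is $r^2\log(r/\delta)/\varepsilon$ for general smooth targets. They reduce it to $r^{3/2}\log(r/\delta)/\varepsilon$ for the particular target $\|\mu\|_2^2$.

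## 5. The exact constant when confidence dominates dimension

When $r\le L$, Theorem 4.2 supplies a fallback of expected cost at most $KLT$. It is therefore enough to attempt one nearly optimal test and pass it with probability close to one. Proposing an answer and then verifying it is an established scheme (Karnin, 2016; Chen et al., 2017). The task here is to make the proposal at a cost of order $rT$.

**Theorem 5.1 (Uniform first-order efficiency).** *For each $\eta>0$ there is $K_\eta$, depending only on $\eta,d,a_0$, with the following property. If $L\ge K_\eta r$, then for all $f,c,\varepsilon$ some honest auditor satisfies*
$$
\mathbb E_\mu C_\tau\le L/D^*(\mu)+\eta\,L\,T(\mu)\qquad(\mu\in\mathcal M).
$$
*Moreover, $\mathcal R_d(r,\delta)\to1$ as $r/L\to0$.*

*Proof.* We may assume $D^*<\infty$. Fix a small $\gamma>0$. Constants written $K_\gamma$ may also depend on $\gamma$.

**Stability of the game.** Let $|x|\le1-a_0$, $y\in[-1,1]$, $|x-y|\le\gamma$ and $|z|<1$. Put $u=\operatorname{artanh}z-\operatorname{artanh}x$. Convexity in the first argument gives $I(y,z)\ge I(x,z)-|x-y||u|$. As a function of $u$, $I(x,z)$ is convex, has its minimum zero at $u=0$, and has second derivative at least $1/K$ on $[-1,1]$. Thus $|u|\le K\{\sqrt{I(x,z)}+I(x,z)\}$, and
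$$
I(y,z)\ge(1-K\gamma)I(x,z)-K(x-y)^2/\gamma .
$$
For vectors $x\in\mathcal M$ and $y\in[-1,1]^r$ with $\|x-y\|_\infty\le\gamma$, it follows that
$$
\mathcal D(y,w,a)\ge(1-K\gamma)\mathcal D(x,w,a)-\frac K\gamma\sum_j\frac{w_j}{c_j}(x_j-y_j)^2.\tag{5.1}
$$

**Finding the scale.** Run the descending pilot with $p=4dr/\gamma$ and $\kappa=1/(e2^dK_1)$. Put $\widehat T=2c\cdot\widehat n/p+c_\Sigma$. Lemma 3.1 and Proposition 4.1 give $\|\widehat T\|_{L^2}\le KT$.

With probability at least $1-e^{-p}\ge1-\gamma$, we have $\|A_k\|_{\widehat n}\le2^{-d}\varepsilon p^{-k/2}$ for all $k\ge1$. On this event (3.1) shows that the answer $f(\mu)$ is accurate at $\mu+h$ whenever $\|h\|_{\widehat n}^2\le p$. Using weights proportional to $c_j\widehat n_j$ in (2.1) gives $D^*\ge p/(2c\cdot\widehat n)$. Hence $\widehat T\ge T$ on this event.

**Choosing an answer and an allocation.** First take $m_1=\lceil8\gamma^{-2}\log(2r/\gamma)\rceil$ observations of each ticket. Let $\mathcal J_j$ be the interval of radius $\gamma/2$ about the sample mean, intersected with $[-1+a_0,1-a_0]$. Replace an empty intersection by $\{0\}$. With probability at least $1-\gamma$, every $\mathcal J_j$ contains $\mu_j$.

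Call $\lceil\widehat T/c_j\rceil$ fresh observations of ticket $j$ a *block*. Each block costs at most $2\widehat T$. Draw $m_0=\lceil\gamma^{-5}\rceil$ blocks per ticket, and then play $r$ rounds as follows.

1. Project the current means of the block observations onto the intervals $\mathcal J_j$, obtaining $\widetilde\mu$.
2. Choose $(a,w)$ with $\widetilde D:=\mathcal D(\widetilde\mu,w,a)\ge(1-\gamma)D^*(\widetilde\mu)$.
3. Draw a ticket from the distribution $w$ and give it one more block.

Finally select one round uniformly at random, and keep its $(\widetilde\mu,a,w,\widetilde D)$.

Let $Z_j(m)$ be $\widehat T/c_j$ times the squared error of the mean of the first $m$ blocks of ticket $j$. Then $\mathbb EZ_j(m)^2\le K/m^2$, so $V_j=\sum_{m\ge m_0}Z_j(m)^2$ has mean at most $K\gamma^5$. Write $Z_j$ for the value at the start of the selected round.

In each round, the $w$-average of the current values $Z_j(m)^2$ is the conditional mean of that value at the ticket drawn. No pair $(j,m)$ is drawn twice. Therefore
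$$
\mathbb E\sum_jw_jZ_j^2\le\frac1r\sum_j\mathbb EV_j\le K\gamma^5 .
$$
Fix also a deterministic pair $(a^*,w^*)$ with $\mathcal D(\mu,w^*,a^*)\ge(1-\gamma)D^*$. Since $Z_j^2\le V_j$, the same bound holds with $w^*$ in place of $w$.

By the Markov and Cauchy–Schwarz inequalities, there is an event $\mathcal G$ of probability at least $1-K\gamma$ on which $\widehat T\ge T$, every $\mu_j\in\mathcal J_j$, and both $\sum_jw_jZ_j$ and $\sum_jw_j^*Z_j$ are at most $\gamma^2$. On $\mathcal G$, projection only reduces errors. The last term of (5.1), taken between $\mu$ and $\widetilde\mu$, is then at most $K\gamma/\widehat T\le K\gamma D^*$ for both weight vectors. Applying (5.1) in each direction gives
$$
\widetilde D\ge(1-K\gamma)D^*,\qquad\mathcal D(\mu,w,a)\ge(1-K\gamma)\widetilde D.\tag{5.2}
$$

**One test and a fallback.** Set $G=(1+\sqrt\gamma)L\min\{1/\widetilde D,2\widehat T\}$. Take $n_j=\lceil Gw_j/c_j\rceil+m_1$ fresh observations of ticket $j$, with mean $\overline Y_j$. Return $a$ if
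$$
\inf_{x\in\mathcal B(a)}\sum_jn_jI(\overline Y_j,x_j)>\vartheta:=\frac{L+\log2+r\log(2/\gamma)}{1-\gamma}.
$$
Otherwise run the auditor of Theorem 4.2 at risk $\delta/2$.

We use the fixed-count argument of Skiredj et al. (2026). The Chernoff bound $\mathbb P\{n_jI(\overline Y_j,\mu_j)>y\}\le2e^{-y}$ gives $\mathbb Ee^{(1-\gamma)n_jI(\overline Y_j,\mu_j)}\le2/\gamma$. By independence, $\sum_jn_jI(\overline Y_j,\mu_j)$ exceeds $\vartheta$ with probability at most $\delta/2$. If $a$ is wrong at $\mu$, then $(1-s)\mu\in\mathcal B(a)$ for small $s>0$. Letting $s\downarrow0$ shows that the test statistic is at most this sum. This proves honesty, including on the faces of the cube.

On $\mathcal G$ we have $G=(1+\sqrt\gamma)L/\widetilde D$. Outside a further event of probability $2\gamma$, both $\|\overline Y-\mu\|_\infty\le\gamma$ and $\sum_jn_j(\overline Y_j-\mu_j)^2\le r/\gamma$. By (5.1) and (5.2), the statistic is then at least
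$$
(1+\sqrt\gamma-K\gamma)L-Kr/\gamma^2 .
$$
This exceeds $\vartheta$ when $\gamma$ is small and $L\ge K_\gamma r$. The fallback is therefore used with probability at most $K\gamma$.

**Expected cost.** On $\mathcal G$, $G\le(1+K\sqrt\gamma)L/D^*$. On every path $G\le4L\widehat T$, so Cauchy–Schwarz gives $\mathbb E[G\mathbf 1_{\mathcal G^c}]\le K\sqrt\gamma\,LT$. The fallback contributes at most $K\gamma LT$. All remaining observations cost at most $K_\gamma r\widehat T$. Thus
$$
\mathbb E_\mu C_\tau\le L/D^*+(K\sqrt\gamma+K_\gamma r/L)\,LT .
$$
This proves the first assertion, and also $\limsup\mathcal R_d\le1$.

**The reverse inequality.** Take $f(\mu)=\mu_1$, unit prices, $\mu=0$ and $\varepsilon=1/L$. Then $T\le2L^2+r$. Every output is wrong at one of the two alternatives $(\pm(1+\gamma)\varepsilon,0,\dots,0)$. Let $s=2(1-\gamma)L^3/(1+\gamma)^2$. During $s$ queries, each log-likelihood ratio has drift at most $(1-\gamma+o(1))L$ and a martingale part of variance $O(L)$. Chebyshev's inequality and change of measure give
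$$
\mathbb P_0(\tau\le s)\le2\delta e^{(1-\gamma/2)L}+o(1)\longrightarrow0 .
$$
Hence $\liminf\mathcal R_d\ge(1-\gamma)/(1+\gamma)^2$. Let $\gamma\downarrow0$. ∎

## 6. A matching obstruction for adaptive auditors

We compare independent random signs with a high-temperature $d$-spin Gibbs law. The Hamiltonian has clearly different typical values under the two laws, and it will be our target. The difficulty is that the auditor knows the Hamiltonian and can concentrate its queries on tickets chosen from the data. The first lemma limits what this can achieve. Write $y_S=\prod_{j\in S}y_j$.

**Lemma 6.1 (Adaptive moment bound).** *Let $x$ be uniform on $\{\pm1\}^r$, and let the ticket means be $tx$, where $0<t\le1/2$. Let $m$ be the posterior mean of $x$ after $s\ge1$ adaptive queries. For $\ell\ge1$, $q\ge2$ and $\Lambda(y)=\sum_{|S|=\ell}\lambda_Sy_S$,*
$$
\|\Lambda(m)\|_{L^q}\le\Big(\frac{4eqt^2s}{\ell}\Big)^{\ell/2}\Big(\sum_S|\lambda_S|^q\Big)^{1/q}.
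$$

*Proof.* The likelihood of an adaptive transcript factors over tickets, so the posterior is always a product law. A response $Y$ from ticket $j$ changes only $m_j$, by
$$
\Delta=\frac{tY(1-m_j^2)}{1+tm_jY}.
$$
This increment is conditionally centered, and $|\Delta|\le2t$. Put $\sigma^2=4qt^2s/\ell$ and consider the potential
$$
\Psi=\sum_{S\subseteq\{1,\dots,r\}}\sigma^{q|S|}\,|\partial_S\Lambda(m)|^q .
$$
When ticket $j$ is queried, pair each $S\not\ni j$ with $S\cup\{j\}$. Write $y_1=\partial_S\Lambda(m)$ and $y_2=\sigma\partial_{S\cup\{j\}}\Lambda(m)$. The pair contributes $\sigma^{q|S|}(|y_1|^q+|y_2|^q)$. By multilinearity, the query leaves $y_2$ unchanged and replaces $y_1$ by $y_1+\Delta y_2/\sigma$.

The mean of a convex function of $\Delta$ can only increase if $\Delta$ is replaced by $2t\epsilon$, where $\epsilon$ is a fair sign. Bonami's inequality states that $\mathbb E|u+v\epsilon|^q\le(u^2+(q-1)v^2)^{q/2}$ (O'Donnell, 2014, Chapter 9). Conditionally on the past, therefore,
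$$
\mathbb E|y_1+\Delta y_2/\sigma|^q+|y_2|^q\le\big(y_1^2+\tfrac\ell sy_2^2\big)^{q/2}+|y_2|^q\le(1+\ell/s)^{q/2}\big(|y_1|^q+|y_2|^q\big).
$$
The last step is the triangle inequality in $\ell^{q/2}$. Thus each query multiplies $\mathbb E\Psi$ by at most $(1+\ell/s)^{q/2}$. Initially $\Psi=\sigma^{q\ell}\sum_S|\lambda_S|^q$, and at all times $\Psi\ge|\Lambda(m)|^q$. ∎

For the next lemma let $d\ge2$ and $L\ge40$, and set
$$
q=\log\frac rL,\qquad u=\Big(\frac Lr\Big)^{1/d},\qquad b=2^{1-2d},\qquad\beta=\sqrt{b/q},\qquad v=\frac{r(r-1)\cdots(r-d+1)}{r^{d-1}} .
$$
Assume that $r/L$ exceeds a constant, depending only on $d$, large enough that
$$
q\ge8,\qquad v\ge r/2,\qquad\beta^2v\ge32L.\tag{6.1}
$$
The symbols $\mathbb E_x$ and $\mathbb P_x$ refer here to a uniform $x\in\{\pm1\}^r$.

**Lemma 6.2 (A hard form).** *There is a homogeneous multilinear polynomial $H$ of degree $d$ with the following properties, where $W=\exp(\beta H-\beta^2v/2)$ and $\widehat W(S)=\mathbb E_x[W(x)x_S]$.*

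(i) *With the factor at $\ell=0$ read as one,*
$$
\Gamma:=\sum_{\ell=0}^r\Big(\frac{ur}{4e^2\ell}\Big)^{\ell/2}\Big(\sum_{|S|=\ell}|\widehat W(S)|^q\Big)^{1/q}\le120\,e^{L/4}.
$$

(ii) $\mathbb P_x(H>\beta v/4)\le50e^{-L}$.

(iii) $\mathbb E_x[W\mathbf 1\{H\ge\beta v/2\}]\ge1/4$.

(iv) *$H$ is the diagonal of a $d$-linear form with Euclidean operator norm at most $Kr^{1-d/2}$.*

*Proof.* Take
$$
H(x)=r^{-(d-1)/2}\sum_Jg_J\,x_{j_1}\cdots x_{j_d},
$$
where $J$ runs over ordered tuples of distinct indices and the $g_J$ are independent standard Gaussians. For each sign vector $x$, $H(x)$ is centered Gaussian with variance $v$.

**Moments of the coefficients.** The Ornstein–Uhlenbeck operator with correlation $q^{-1/2}$, acting on $g$, sends $\exp(\sqrt b\,H(x)-bv/2)$ to $W(x)$. By Nelson's theorem this operator is a contraction from $L^2$ to $L^q$ (O'Donnell, 2014, Chapter 11). Computing the Gaussian second moment gives
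$$
\|\widehat W(S)\|_{L^q(g)}^2\le\mathbb E_z\Big[z_S\exp\Big(br^{1-d}\sum_Jz_{j_1}\cdots z_{j_d}\Big)\Big]\le\mathbb E_z\big[z_Se^{br\overline z^{\,d}}\big]=:\phi_{|S|}.
$$
Here $z$ is a uniform sign vector and $\overline z$ is its average. The second inequality adds the tuples with repeated indices. It holds because, after expanding the exponential, every monomial has a nonnegative coefficient and a nonnegative mean. In particular $\phi_\ell\ge0$.

The sum $\sum_\ell\binom r\ell u^\ell\phi_\ell$ is the mean of $e^{br\overline z^{\,d}}$ when the signs are independent with mean $u$. Write $\overline z=u+\zeta$, where $|\zeta|\le2$. Then
$$
br\overline z^{\,d}\le br\,2^{d-1}(u^d+2^{d-2}\zeta^2)\le L/4+r\zeta^2/4 .
$$
Hoeffding's lemma gives $\mathbb Ee^{r\zeta^2/4}\le\sqrt2$. The same computation with unbiased signs bounds $\phi_0$. Since $\binom r\ell\ge(r/\ell)^\ell$, we obtain
$$
\phi_0\le\sqrt2,\qquad\phi_\ell\le\sqrt2\,e^{L/4}\Big(\frac\ell{ur}\Big)^\ell .
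$$
Also $\binom r\ell(L/r)^\ell\le(1+L/r)^r\le e^L$, so $\binom r\ell^{1/q}\le e^{L/8+\ell}$. Jensen's inequality now gives
$$
\mathbb E_g\Gamma\le\sum_\ell\Big(\frac{ur}{4e^2\ell}\Big)^{\ell/2}\binom r\ell^{1/q}\phi_\ell^{1/2}\le2^{1/4}e^{L/4}\sum_{\ell\ge0}2^{-\ell}\le2.4\,e^{L/4}.
$$

**Selecting one realization.** By Markov's inequality, (i) fails with probability at most $0.02$. The same holds for (ii), since $\mathbb E_g\mathbb P_x(H>\beta v/4)\le e^{-\beta^2v/32}\le e^{-L}$.

For (iv), take a $1/(2d)$-net of the unit sphere with at most $(1+4d)^r$ points. The operator norm is at most twice the maximum over $d$-tuples from this net. Each value is centered Gaussian with variance at most $r^{1-d}$. A union bound shows that (iv) fails with probability at most $0.02$ for a suitable $K$.

Finally, $\widehat W(\emptyset)$ has mean one and second moment at most $\sqrt2$. By the Paley–Zygmund inequality it is at least $1/2$ with probability greater than $0.17$. Tilting by $W(x)$ shifts the mean of $H(x)$ to $\beta v$, so
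$$
\mathbb E_g\mathbb E_x[W\mathbf 1\{H<\beta v/2\}]\le e^{-\beta^2v/8}\le e^{-160}.
$$
Thus (iii) holds with probability greater than $0.16$. All four properties hold together with positive probability. ∎

**Theorem 6.3 (Adaptive lower bound).** *For all $d,r\ge1$ and $0<\delta\le1/4$, there are a multilinear target of degree at most $d$ and a precision $\varepsilon$ such that, at unit prices, every honest auditor has an instance $\mu\in\mathcal M$ with*
$$
\mathbb E_\mu C_\tau\ge\frac{(1+r/L)^{1-1/d}}{K\log^2(e+r/L)}\,L\,T(\mu).
$$

*Proof.* Suppose first that $d\ge2$, $L\ge40$ and (6.1) holds. Choose any $0<t\le r^{-1/2}$, and take
$$
f=H,\qquad\varepsilon=t^d\beta v/10,\qquad s=\Big\lfloor\frac{ur}{16e^3qt^2}\Big\rfloor .
$$
Here $s\ge1$. The candidate instances are $\mu=tx$ with $x\in\{\pm1\}^r$.

**The game predicts a small cost.** By (iv), if $\|h\|_2\le\gamma t\sqrt r$ with $\gamma\le1$, then $|H(tx+h)-H(tx)|\le K\gamma rt^d$. This is at most $\varepsilon$ when $\gamma$ is a small constant multiple of $\beta$. The answer $H(tx)$, uniform weights and (2.1) give $D^*(tx)\ge\gamma^2t^2/2$. Since $c_\Sigma=r\le t^{-2}$,
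$$
T(tx)\le Kq/t^2\qquad\text{for every sign vector }x.\tag{6.2}
$$

**Every auditor needs many queries.** Draw $x$ uniformly. Run the auditor for exactly $s$ queries, adding dummy queries if it stops sooner. Consider the transcript event
$$
E=\{\tau\le s,\ \widehat f>3t^d\beta v/8\}.
$$
If $H(x)\le\beta v/4$, then $E$ is an error. Honesty and (ii) therefore give $\mathbb P(E)\le51e^{-L}$.

The posterior is a product law, so the conditional mean of $W(x)$ given the transcript is $\sum_S\widehat W(S)m_S$. Apply Lemma 6.1 to each homogeneous part. Because $4eqt^2s\le ur/(4e^2)$, the whole sum has $L^2$ norm at most $\Gamma$. Cauchy–Schwarz and $L\ge40$ give
$$
\mathbb E_x\big[W(x)\,\mathbb P_{\mu=tx}(E)\big]\le120e^{L/4}\sqrt{51e^{-L}}\le1/16 .
$$
By (iii), some $x$ with $H(x)\ge\beta v/2$ has $\mathbb P_{\mu=tx}(E)\le1/4$. At this instance, stopping by time $s$ outside $E$ is an error. Hence $\mathbb P_{\mu=tx}(\tau\le s)\le1/2$, and
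$$
\mathbb E_{\mu=tx}C_\tau\ge\frac{s+1}2\ge\frac{ur}{Kqt^2}\ge\frac{(r/L)^{1-1/d}}{Kq^2}\,L\,T(tx),
$$
where the last step uses (6.2).

**The remaining ranges.** If $L<40$, the median of $321$ independent runs has risk at most $e^{-40}$, by Hoeffding's inequality. For large $r$, apply the preceding argument to that auditor. This loses only a constant factor.

If $r/L$ is bounded, or if $d=1$, a constant lower bound suffices. Take $f(\mu)=\mu_1$ at $\mu=0$, where $D^*\le I(0,3\varepsilon)$. For small $\varepsilon$ we have $T\le2/D^*$, and Proposition 2.1 gives $\mathbb E_0C_\tau\ge LT/20$. ∎

After rescaling, the hard target is a convex combination of signed $d$-fold products. It describes a policy that selects $d$ tickets at random and plays their parity or its negative. Since $t$ may be arbitrarily small, the obstruction persists at arbitrarily fine precision, on instances approaching full cancellation.

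## 7. What polynomial time can attain

Fix $d$ and assume rational input. An auditor is *polynomial-time* if its work is bounded by a polynomial in the input length and the number of queries made so far. In Section 4, the only potentially difficult operation is the choice of $\nu$.

**Theorem 7.1 (Efficient auditors).** *For $d\le2$, the auditor of Theorem 4.2 can be made polynomial-time. For every fixed $d$, there is an honest polynomial-time auditor, using at most $d$ batches, with*
$$
\mathbb E_\mu C_\tau\le K\,r^{1-1/d}\,L\,T(\mu)\qquad(\mu\in\mathcal M).
$$

*Proof.* For $k=1$, the optimal design is proportional to $|\widehat A_{1,j}|/\sqrt{c_j}$. For $k=2$, the constraint $\|A\|_\nu\le\lambda$ reads $-\lambda\operatorname{diag}\nu\preceq A\preceq\lambda\operatorname{diag}\nu$, so the design problem is a semidefinite program. The permitted factor two leaves room for positive coordinates and rational rounding. This proves the first assertion.

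For general $d$, replace $N_{k,n}$ by
$$
N'_{k,n}(A)=\frac{p^{k/2}}\varepsilon\|A\|_{F,n},\qquad
\|A\|_{F,n}^2=\sum_{j_1,\dots,j_k}\frac{A_{j_1\dots j_k}^2}{n_{j_1}\cdots n_{j_k}} .
$$
These norms satisfy (3.2). The triangle inequality in $L^{p/2}$ and the second bound in (3.4) give
$$
\big\|\,\|A[\xi,\,\cdot\,]\|_{F,n}\big\|_{L^p}\le K\sqrt p\,\|A\|_{F,n}.
$$
Iterating this in (3.3) proves Lemma 3.2 for $N'$. Proposition 4.1, honesty and the first cost bound of Theorem 4.2 use no other property of the norms.

Each of the $r^{k-1}$ rescaled fibers of $A$ has Euclidean norm at most $\|A\|_n$. Hence $\|A\|_{F,n}\le r^{(k-1)/2}\|A\|_n$. With $n^\circ$ as in Lemma 3.1, the design $Kp\,r^{1-1/d}n^\circ$ is therefore feasible for the new oracle cost. This gives the stated bound.

By homogeneity, the new design step reduces to minimizing the convex function $\|\widehat A_k\|_{F,\nu}^2$ on $\{c\cdot\nu=1\}$. Requiring $c_j\nu_j\ge1/(4r)$ increases the resulting cost by a factor of at most $4/3$. On that polytope the objective varies by a factor of at most $(4r)^d$. The ellipsoid method therefore finds a sufficiently accurate minimizer in polynomial time. ∎

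At fixed risk this matches Theorem 6.3 up to the squared logarithm. When $L\asymp r$, however, Theorem 4.2 attains cost $KLT$, and an efficient auditor doing the same would solve a hard problem. For a homogeneous polynomial $\psi$, write $\|\psi\|=\max_{\|y\|_2=1}|\psi(y)|$.

**Theorem 7.2 (A statistical–computational gap).** *Fix $\alpha\ge1$. Suppose an honest polynomial-time auditor for degree-$d$ targets satisfies $\mathbb E_0C_\tau\le\alpha LT(0)$ at unit prices and $\delta=2^{-r}$. Then, for some $\Omega\le K\alpha^{d/2}$, a randomized polynomial-time algorithm distinguishes $\|\psi\|\le1$ from $\|\psi\|\ge\Omega$ for homogeneous $\psi$ of degree $d$.*

*Proof.* Pad the number of variables to a power of four, $r\ge16$. Let $U$ be the normalized Hadamard matrix with independent random signs on its columns. Put $f(x)=\psi(U^\top x)$ and $\varepsilon=1$. Simulate the auditor on fair coins, and report "small" if it stops within $s=12\alpha Lr$ queries.

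If $\|\psi\|\le1$, every point of $\mathcal B(0)$ has Euclidean norm above one. Hence $T(0)\le3r$, and Markov's inequality shows that "small" is reported with probability at least $3/4$.

Now suppose $\|\psi\|\ge\Omega$. Let $y$ be a maximizer and put $z=Uy$. Since $\mathbb Ez_j^4\le3/r^2$, we have $\sum_jz_j^4\le30/r$ with probability at least $9/10$. Fix such a $U$. Set to zero the coordinates with $|z_j|>B/\sqrt r$, and call the result $z'$. Then $\|z-z'\|_2^2\le30/B^2$. By polarization, $f$ is $K\|\psi\|$-Lipschitz on the unit ball. Thus $|f(z')|\ge\Omega/2$ for a suitable $B$ depending only on $d$.

Take $\Omega=6(1200\alpha B^2)^{d/2}$ and $x=(6/\Omega)^{1/d}z'$. Then $|f(x)|\ge3$, while $I(0,x_j)\le x_j^2\le1/(1200\alpha r)$. The first $s$ queries therefore carry relative entropy at most $L/100$. The event $E=\{\tau\le s,\ |\widehat f|\le1\}$ is an error at $x$, so data processing gives $\mathbb P_0(E)L-\log2\le L/100$. Consequently
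$$
\mathbb P_0(\tau\le s)\le0.01+1/r+2^{-r}<1/10 .
$$
Including the choice of $U$, "small" is reported with probability at most $1/5$. ∎

For every fixed $\Omega$, Barak et al. (2012) reduce 3-SAT with $N$ variables and $O(N)$ clauses to this gap problem for the quartic form $\psi(y)=\|My\|_4^4$. Their matrix $M$ has size $\exp(\sqrt N\operatorname{polylog}N)$. For $d\ge4$, therefore, no constant $\alpha$ is attainable in polynomial time unless 3-SAT has a randomized subexponential algorithm.

## 8. Discussion and conclusions

For polynomial targets of fixed degree $d\ge2$, the ratio $r/L$ decides whether the information game describes the worst-case cost of certification.

| Regime | Worst ratio $\mathcal R_d$ |
|---|---|
| $r=o(L)$ | $1+o(1)$ |
| $r=O(L)$ | $\Theta(1)$ |
| $r/L\to\infty$ | $(r/L)^{1-1/d-o(1)}$ |

The upper bounds hold uniformly in the coefficients, prices and precision, and across all cancellation strata. Apart from the rounding allowance, these quantities affect the guarantee only through $D^*$.

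Several questions remain. The two sides of Theorem 2.2 differ by $\log^2(e+r/L)$, and we do not know the correct logarithmic factor. The constants depend on the degree, so the law says nothing sharp about a single product with a growing number of factors. Efficiency is not claimed for means approaching $\pm1$, although honesty holds there. Theorem 7.2 applies to cubic targets, but the hardness result we cite begins at degree four.

## Appendix A. Restoring the unobserved gate

Suppose $|f|\le1$ on the cube, and fix $0\le\rho<1/2$ and $\varepsilon>\rho$. In the gated model of Skiredj et al. (2026), with $f$ in place of the product, the target is $\eta f(\mu)+e$. The nuisance values $\eta\in[\rho,1-\rho]$ and $e\in[-\rho,\rho]$ are never observed.

The compatible targets form an interval with center $f(\mu)/2$ and radius $R_\rho(f(\mu))$, where $R_\rho(y)=\rho+(1/2-\rho)|y|$. Strict feasibility means $|f(\mu)|<g_*:=(\varepsilon-\rho)/(1/2-\rho)$. Define $T_\rho$ as in Section 2, using the bad sets
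$$
\{x\in(-1,1)^r:\ |f(x)/2-a|+R_\rho(f(x))>\varepsilon\}.
$$

**Proposition A.1 (The same upper bound under partial identification).** *There is an auditor, honest for every $\mu$ and every compatible gate, such that for each $\gamma\in(0,1)$,*
$$
\mathbb E_\mu C_\tau\le K_{\rho,\gamma}(1+r/L)^{1-1/d}\,L\,T_\rho(\mu)
$$
*whenever $\mu\in\mathcal M$ and $|f(\mu)|\le(1-\gamma)g_*$. The constant depends only on $d,a_0,\rho,\gamma$.*

*Proof.* In round $i\ge1$, run the auditor of Theorem 4.2 on fresh data, with accuracy $h_i=g_*2^{-i}$ and risk $\delta8^{-i}$. Return $\widehat f/2$ if $R_\rho(\widehat f)+h_i\le\varepsilon$. When $|\widehat f-f(\mu)|\le h_i$, every compatible target lies within $R_\rho(\widehat f)+h_i$ of $\widehat f/2$. A union bound proves honesty.

Every gated bad set contains $\{|f|>g_*\}$. Hence the ungated benchmark $T$ at accuracy $g_*$ is at most $T_\rho$. By (3.2), dividing the accuracy by $2^i$ multiplies $Q$ by at most $4^i$. Lemma 3.1 therefore bounds the expected cost of round $i$ by $K\,i4^i(1+r/L)^{1-1/d}LT_\rho$.

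An accurate round returns as soon as $3h_i/2\le\gamma(1/2-\rho)g_*$. This holds for all $i\ge i_0(\rho,\gamma)$. For such $i$, round $i+1$ is reached with probability at most $8^{-i}$. The resulting cost series converges, which proves the bound. ∎
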